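# Learning Symmetric Juntas from Biased Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric $k$-junta is a Boolean function of $n$ bits that depends only on how many of $k$ unknown bits are on. Whether these functions can be learned from random examples in time $\mathrm{poly}(n,2^k)$ has been open for more than twenty years. The natural algorithm searches for a nonzero Fourier coefficient of low order. Its known worst-case guarantees concern fair coins, and all of them have a power of $k$ in the exponent of $n$.

What happens when the coins are biased? We prove that, for every rational bias other than $1/2$, the exponent grows more slowly than every iterated logarithm of $k$. For each fixed bias and each $\ell$, symmetric juntas can be learned exactly in time $n^{O(\log^{(\ell)}k)}\,2^{O(k)}$, even with random label noise. The same exponent holds for every product distribution whose biases have odd denominators. No perturbation of the distribution is needed. The proof measures probabilities with a $p$-adic absolute value and establishes a maximum principle for the law of the Hamming weight. We do not obtain a bounded exponent, and we do not improve the bounds for fair coins.

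## 1 Introduction

A **$k$-junta** is a function of $n$ bits that depends on at most $k$ of them. Finding those bits from random examples is the basic model of learning with irrelevant features (Blum and Langley, 1997). A much studied subclass consists of the juntas that are **symmetric** in their relevant bits (Blum et al., 1993), which includes majorities, exact counts and congruence tests. If every such function has a nonzero Fourier coefficient of order between $1$ and $t$, a search over $n^t$ coefficients learns the class. The question is how large $t$ must be.

Under the uniform distribution, parity has to be treated separately. For the other symmetric functions, Mossel et al. (2004) proved that $t\approx 2k/3$ suffices. Lipton et al. (2005) lowered this to $3k/31$. Kolountzakis et al. (2005) reached $O(k/\log k)$ and suggested that a constant might be enough. Shpilka and Tal (2011) obtained $O(k^{0.525})$, using gaps between primes as von zur Gathen and Roche (1997) had done. Recently, Sun and Wang (2026) obtained $O(k^{1/3}\log^{2/3}k)$ for balanced functions.

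Mossel et al. (2004) also raised the problem of learning juntas under a biased product distribution. The usual positive results give the learner extra help: Kalai et al. (2009) perturb the biases at random, and Arpe and Mossel (2010) draw examples at several different biases. For one fixed bias such as $1/3$, with the target chosen afterwards, we know of no published bound $n^{o(k)}$ even for symmetric juntas.

This paper shows that **at every rational bias other than $1/2$, one can take $t=O(\log^{(\ell)}k)$ for every $\ell$**. The constant depends on $\ell$ alone, and the bound covers many distributions with unequal biases. We state the structural theorem in §3, develop the tools for its proof in §4, and give the learning algorithm in §5. The questions that remain are collected in §6.

Vanishing Fourier coefficients give identities between rational numbers, so we may test them with any absolute value. With the usual one, the Hamming weight is spread over about $\sqrt{k}$ values of comparable probability. With a suitable $p$-adic one, its probabilities decay geometrically, except for spikes near multiples of high powers of $p$. The difficulty is that terms near different spikes can cancel. We group such terms into blocks, show that blocks obey the same decay law as single terms, and repeat. Each repetition gains a logarithm.

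Some ingredients are classical. Lenstra (1999) used valuations of coefficients to bound the roots of sparse polynomials. The spikes come from the small divisors familiar from $p$-adic differential equations (Clark, 1966). The local integrality of binomial polynomials goes back to Amice (1964).

**Notation.** Intervals $[\alpha,\beta]$ consist of integers, and their *size* is their cardinality. We set $\log^{(1)}x=\max\{1,\log_2x\}$ and $\log^{(\ell+1)}x=\log^{(1)}(\log^{(\ell)}x)$. The coefficient of $z^j$ in a series $h$ is $h_j$, and $\theta=z\,\frac{d}{dz}$.

## 2 Background

### 2.1 The $p$-adic absolute value

For a prime $p$, let $v(x)$ be the exponent of $p$ in the rational number $x$, and let $|x|_p=p^{-v(x)}$. The completion of $\mathbb Q$ for this absolute value is $\mathbb Q_p$, and its closed unit ball is the ring $\mathbb Z_p$ (Gouvêa, 2020). We have $|x+y|_p\le\max\{|x|_p,|y|_p\}$. Consequently, **a sum in which one term is strictly larger than each of the others is nonzero**, however many terms it has.

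We need two standard facts, proved for completeness in Appendix A.1.

**Lemma 1.** *Let $u\in\mathbb Z$, $h\ge0$ and $e\ge1$.*

1. *If none of $u,u-1,\dots,u-h+1$ is divisible by $p^e$, then $v\big(\binom uh\big)<e$.*
2. *If $h\le p^e$, then the polynomial $\binom{u+p^ey}{h}$ belongs to $\mathbb Z_p[y]$.*

We also use the geometrically decaying Laurent series
$$\mathcal R=\Big\{\sum_{j\in\mathbb Z}h_jz^j \;:\; h_j\in\mathbb Q_p,\ |h_j|_p\le p^{-|j|}\Big\}.$$
By the ultrametric inequality, $\mathcal R$ is a ring, and $\theta$ is a derivation of it.

### 2.2 Symmetric juntas and biased Fourier coefficients

The input bits are independent, with **biases** $\mu_i=\Pr[x_i=1]\in(0,1)$ and **odds** $\lambda_i=\mu_i/(1-\mu_i)$. The unnormalized Fourier coefficients of $f:\{0,1\}^k\to\{0,1\}$ are
$$\hat f(S)=\mathbb E\Big[f(x)\prod_{i\in S}(x_i-\mu_i)\Big].$$
The products form an orthogonal basis, so a nonconstant $f$ has $\hat f(S)\ne0$ for some nonempty $S$. We write $\operatorname{ord}(f)$ for the least size of such a set.

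If $f$ is symmetric, $f_j$ denotes its value on inputs of Hamming weight $j$. A **symmetric $k$-junta** on $\{0,1\}^n$ is a symmetric function of at most $k$ literals on distinct variables. We allow negated literals.

**Example 1 (first-order coefficients do not suffice).** Let all biases equal $\mu=j/k$, and let $f$ be the indicator of weight exactly $j$. Then $\hat f(\{i\})=\Pr[f=1]\,(j/k-\mu)=0$ for every $i$. Every rational bias admits such examples for infinitely many $k$.

### 2.3 Skewed distributions

**Definition 1.** A product distribution is **$p$-skewed** if its biases are rational and $|\lambda_i|_p\ne1$ for every $i$. It is **skewed** if it is $p$-skewed for some prime $p$.

Equivalently, each $\mu_i$ is congruent to $0$ or $1$ modulo $p$. Negating a variable inverts its odds and preserves this property.

**Example 2 (a single bias).** If all biases equal a rational $\mu\ne1/2$, the distribution is skewed. Indeed, the odds are a positive rational different from $1$, so some prime occurs in them.

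**Example 3 (odd denominators).** If every bias has an odd denominator, the distribution is $2$-skewed. For $\mu_i=u/w$ with $w$ odd, exactly one of $u$ and $w-u$ is even.

**Example 4 (fair coins).** The uniform distribution is not skewed. Under it, parity has $\operatorname{ord}(f)=k$.

## 3 The Spectrum of Biased Symmetric Functions

Let $f$ be a nonconstant symmetric function of $k$ bits. Define a linear functional on polynomials of degree less than $k$ by
$$\Lambda(z^j)=\Delta_j:=f_{j+1}-f_j\in\{0,\pm1\}.$$
Let $k_\lambda$ be the number of variables with odds $\lambda$. Given $t\ge1$, call $\lambda$ **frequent** if $k_\lambda>t$. The next proposition, proved in Appendix A.2, expresses the vanishing of Fourier coefficients in terms of $\Lambda$.

**Proposition 1.** *If $\operatorname{ord}(f)>t$, then $\Lambda$ vanishes on every polynomial of degree less than $k$ that is divisible by*
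$$\prod_{\lambda\text{ frequent}}(1+\lambda z)^{k_\lambda-t}.$$
*In particular, some $\lambda$ is frequent.*

### 3.1 A logarithmic bound: Single bias

For a single bias, the valuation of one coefficient already gives a logarithmic bound. The proof is in Appendix A.3.

**Proposition 2.** *If all odds equal a rational $\lambda$ with $v(\lambda)\ne0$, then*
$$\operatorname{ord}(f)\le1+\frac{\log_pk}{|v(\lambda)|}.$$

### 3.2 Iterated logarithms: General case

Our main result improves this bound and allows the biases to differ.

**Theorem 1.** *For every $\ell\ge1$ there is a constant $C_\ell$ such that, under every skewed product distribution on $\{0,1\}^k$, every nonconstant symmetric Boolean function satisfies*
$$\operatorname{ord}(f)\le C_\ell\,\log^{(\ell)}k.$$

The constant does not depend on the prime, the denominators, or the number of distinct biases. The proof, completed in Appendix A.9, starts from the following normal form, proved in Appendix A.4. Up to scaling and centering, $G$ is the generating function of the Hamming weight of a subset of the variables.

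**Proposition 3.** *Suppose that the distribution is $p$-skewed and $\operatorname{ord}(f)>t\ge3$. Then there are an integer $r\ge1$, a finite interval $\Sigma\supseteq[-r,r]$, a nonzero sequence $a:\mathbb Z\to\{0,\pm1\}$ supported in $[-k,k]$, and Laurent polynomials $G,\Pi,\Xi\in\mathcal R$ with the following properties.*

1. *$G$ and $\Pi$ are invertible in $\mathcal R$, the exponents of $\Pi$ and $\Xi$ lie in $[-r,r]$, and $\Pi\,\theta G=\Xi G$.*
2. *For every $j\in\operatorname{supp}a$ there is $s\in\Sigma$ with $G_{j-s}\ne0$.*
3. *For every $s\in\Sigma$ and every $q\in\mathbb Q_p[x]$ of degree at most $t-3$,*
$$\sum_j a_j\,G_{j-s}\,q(j)=0. \tag{1}$$

## 4 Isolating a Dominant Block

We fix the objects of Proposition 3. Using only its first two items, we construct a polynomial $q$ of small degree that violates (1).

### 4.1 A maximum principle

A **pattern** is a nonzero, finitely supported sequence $b:\mathbb Z\to\{0,\pm1\}$. Its translate $b^{+i}$ is given by $b^{+i}_j=b_{j-i}$.

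**Definition 2.** The **weight** of a pattern is
$$\|b\|=\max_{s\in\Sigma}\ \max_{q\in\mathbb Z_p[x]}\ p^{-|s|}\Big|\sum_jb_j\,G_{j-s}\,q(j)\Big|_p.$$

Reducing $q$ modulo the monic polynomial $\prod_{u\in\operatorname{supp}b}(x-u)$ shows that the maximum is attained by a monomial of degree less than $|\operatorname{supp}b|$.

The weight measures what a pattern contributes to (1) *after* cancellation among its terms. It can be much smaller than the weights of its individual points. Nevertheless, as a pattern slides along an interval, its weight decays geometrically away from the endpoints, unless the pattern passes over a multiple of a high power of $p$.

**Proposition 4 (maximum principle).** *Let $b$ be a pattern with at most $K$ points in its support. Suppose that $p^e\nmid u+i$ for all $u\in\operatorname{supp}b$ and all $i\in[\alpha,\beta]$. Then, for $i\in[\alpha,\beta]$,*
$$\|b^{+i}\|\le p^{\,Ke-\min\{i-\alpha,\ \beta-i\}}\,\max\{\|b^{+\alpha}\|,\|b^{+\beta}\|\}.$$

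The proof is in Appendix A.5.

**Example 5 (a spike).** Let $p=2$ and $G=(1+2z)^{2^m}$. Then $v(G_j)=j+m-v(j)$ for $1\le j\le2^m$. For even $m$, the coefficients at $2^{m-1}$ and $2^{m-1}-m+1$ have the same absolute value. Terms can therefore tie at a distance logarithmic in the degree.

### 4.2 Good partitions

Partition $\operatorname{supp}a$ into **blocks**, and identify each block $P$ with the pattern obtained by restricting $a$ to $P$. Let $M$ be the largest weight of a block. Given an integer $E\ge0$, call a block **heavy** if $\|P\|\ge p^{-E}M$, and **light** otherwise.

**Definition 3.** For integers $K,e\ge1$, the partition is **$(K,e,E)$-good** if $M>0$ and the following hold.

- **(G1)** Every block has at most $K$ points, all congruent modulo $p^e$.
- **(G2)** Different heavy blocks lie in different residue classes modulo $p^e$.
- **(G3)** The heavy blocks form at most $K$ families. Each family consists of translates $b^{+i}$ of one pattern, with all its indices $i$ in an interval of size at most $p^e$.

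**Example 6.** If $p^e\ge2k+1$, the partition into singletons is $(2,e,E)$-good for every $E$. There is one family for each sign, and $M>0$ by item 2 of Proposition 3.

In the rest of this section, we assume that a $(K,e,E)$-good partition is given, and we write
$$H=Ke+E+1.$$
The maximum principle confines its heavy blocks to a few short intervals (Appendix A.6).

**Proposition 5 (covering).** *The union of the heavy blocks is covered by at most $5K^2$ intervals of size at most $H$.*

### 4.3 Merging and isolating

The intervals in (G3) may have size $p^e$, while those in Proposition 5 have size linear in $e$ and $E$. We can therefore pass to a much smaller modulus and merge the heavy blocks that become congruent. This step, proved in Appendix A.7, gains one logarithm.

**Proposition 6 (merging).** *Let $e'$ and $E'$ be integers with $1\le e'\le e$, $\ p^{e'}\ge H$ and $0\le E'\le E-5K^3e$. Then there is a $(K',e',E')$-good partition with $K'=5K^2\cdot5^{5K^2}$.*

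Once $e$ is small, a polynomial of low degree can remove all heavy blocks but one (Appendix A.8).

**Proposition 7 (isolation).** *If $p^e\ge H$ and $E\ge11K^3e$, then there are $s\in\Sigma$ and $q\in\mathbb Q_p[x]$ of degree at most $5K^2H+K$ such that $\sum_ja_jG_{j-s}q(j)\ne0$.*

Theorem 1 follows by starting from singletons, merging $\ell$ times, and isolating.

## 5 Learning Symmetric Juntas

We now return to $n$ variables. Algorithm 1 is the Fourier search of Mossel et al. (2004), including their device of conditioning on the variables already found.

> **Algorithm 1.** Learning a symmetric $k$-junta.
>
> 1. Set $T=\varnothing$ and $t=\lceil C_\ell\log^{(\ell)}k\rceil$.
> 2. For every $\rho\in\{0,1\}^T$ and every $S$ disjoint from $T$ with $1\le|S|\le t$, use fresh examples to test whether
> $$c(\rho,S)=\mathbb E\Big[f(x)\,\mathbf 1[x_T=\rho]\prod_{i\in S}(x_i-\mu_i)\Big]$$
> is zero.
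> 3. If some $c(\rho,S)$ is nonzero, add $S$ to $T$ and return to step 2.
> 4. Otherwise, output the majority label for each assignment to $T$.

**Theorem 2.** *Fix $\ell$. Let examples be drawn from a skewed product distribution on $\{0,1\}^n$ whose biases have denominators at most $D$. Let their labels be given by a symmetric $k$-junta and then flipped independently, at a common rate that is at most a given $\eta<1/2$. The junta can be identified exactly, with probability at least $1-\delta$, in time*
$$n^{O(\log^{(\ell)}k)}\cdot\mathrm{poly}\Big(D^k,\ \frac1{1-2\eta},\ \log\frac1\delta\Big).$$
*The biases need not be known in advance.*

The proof is in Appendix A.10. For fixed $D$, $\eta$ and $\delta$, the running time is $2^{O(k)}$ as soon as $k\ge\log n\cdot\log^{(\ell)}n$. The corresponding threshold of Shpilka and Tal (2011) for fair coins is about $(\log n)^{2.1}$.

**Remark 1 (the bias $1/2$ is exceptional).** Algorithm 1 only estimates expectations, to tolerance $D^{-O(k)}$, so it is a statistical query algorithm (Kearns, 1998). Under fair coins the class contains $\binom nk$ orthogonal parities. Such an algorithm then needs $\binom nk^{\Omega(1)}$ queries or a tolerance of $\binom nk^{-\Omega(1)}$ (Blum et al., 1994). By Theorem 2, this obstruction occurs at no other rational bias.

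## 6 Open Problems

### 6.1 A bounded exponent

Is $\operatorname{ord}(f)$ bounded by an absolute constant under skewed distributions? This would give time $\mathrm{poly}(n,D^k)$. Our constants $C_\ell$ grow with $\ell$, because merging increases the number of patterns, so our proof does not give such a bound.

### 6.2 Distributions that are not skewed

The proof needs a single prime at which all the frequent odds have absolute value different from $1$. It says nothing about fair coins. It also misses the case in which many relevant variables have bias $1/3$ and many others have bias $1/4$, although each of these biases alone is covered. Can the information from two primes be combined?

## 7 Conclusions

At every rational bias other than $1/2$, and under every product distribution with odd denominators, nonconstant symmetric functions have nonzero Fourier coefficients of order below any fixed iterated logarithm, up to a constant factor. The standard Fourier algorithm therefore learns symmetric juntas under these distributions with an almost constant exponent, in the worst case and with noise. The main tool is a $p$-adic maximum principle that remains valid for groups of terms that nearly cancel.

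## A Proofs

### A.1 Proof of Lemma 1

Among the $h$ consecutive integers in item 1, at most $\lfloor h/p^m\rfloor+1$ are divisible by $p^m$, and none is when $m\ge e$. Summing over $m$ and subtracting $v(h!)=\sum_{m\ge1}\lfloor h/p^m\rfloor$ leaves at most $e-1$.

For item 2, write $\binom{u+p^ey}{h}=\sum_{i=0}^h\binom u{h-i}\binom{p^ey}{i}$. For $1\le i\le p^e$,
$$\binom{p^ey}{i}=\frac{p^ey}{i}\prod_{m=1}^{i-1}\Big(\frac{p^ey}{m}-1\Big)\in\mathbb Z_p[y].\qquad\blacksquare$$

### A.2 Proof of Proposition 1

We have
$$\mathbb E[z^{x_i}]=(1-\mu_i)(1+\lambda_iz),\qquad \mathbb E[z^{x_i}(x_i-\mu_i)]=\mu_i(1-\mu_i)(z-1).$$
Multiply these over the variables and apply the functional $z^j\mapsto f_j$. For nonempty $S$, this shows that $\hat f(S)$ is a positive multiple of
$$\Lambda\Big((z-1)^{|S|-1}\prod_{i\notin S}(1+\lambda_iz)\Big).$$

Put $F=\prod_{i=1}^k(1+\lambda_iz)$ and $t_\lambda=\min\{t,k_\lambda\}$. Taking $S$ among the variables with odds $\lambda$ gives
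$$\Lambda\Big(F\cdot\frac{(z-1)^{m-1}}{(1+\lambda z)^m}\Big)=0\qquad(1\le m\le t_\lambda).$$
Each fraction vanishes at infinity and has a single pole, of order exactly $m$, at $-1/\lambda\ne1$. By partial fractions, as $\lambda$ and $m$ vary they span all proper rational functions with denominator $\prod_\lambda(1+\lambda z)^{t_\lambda}$. Multiplying this space by $F$ gives exactly the polynomials in the statement.

If no $\lambda$ were frequent, then $\Lambda$ would be zero and $f$ would be constant. $\blacksquare$

### A.3 Proof of Proposition 2

Let $t=\operatorname{ord}(f)-1$. We may assume $t\ge1$, and then $k>t$. Consider the nonzero integer polynomial
$$\Psi(y)=\Lambda\big((1+yz)^{k-1}\big)=\sum_j\Delta_j\binom{k-1}jy^j.$$
For $m<t$, the derivative $\Psi^{(m)}(\lambda)$ is a multiple of $\Lambda\big(z^m(1+\lambda z)^{k-1-m}\big)$, which is zero by Proposition 1.

Write $\lambda=u/w$ in lowest terms. By Gauss's lemma, $(wy-u)^t$ divides $\Psi$ in $\mathbb Z[y]$. Hence $u^t$ divides the lowest nonzero coefficient of $\Psi$, and $w^t$ divides the highest. Both coefficients have the form $\pm\binom{k-1}j$, so they have valuation at most $\log_pk$ by Lemma 1. Thus $t\,|v(\lambda)|\le\log_pk$. $\blacksquare$

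### A.4 Proof of Proposition 3

In this proof $\lambda$ ranges over the frequent odds, and $r\ge1$ is their number. Let
$$\tilde G=\prod_\lambda(1+\lambda z)^{k_\lambda-3},\qquad N=\deg\tilde G\le k-3r.$$
For $0\le\tilde s\le k-1-N$ and $0\le m\le t-3$, the polynomial $\theta^m(z^{\tilde s}\tilde G)$ has degree less than $k$ and is divisible by $\prod_\lambda(1+\lambda z)^{k_\lambda-t}$. Proposition 1 gives
$$\sum_j\Delta_j\,\tilde G_{j-\tilde s}\,j^m=0, \tag{2}$$
where we set $\Delta_j=0$ outside $[0,k-1]$.

Define $\pi_\lambda=1+\lambda z$ if $|\lambda|_p<1$, and $\pi_\lambda=1+\lambda^{-1}z^{-1}$ if $|\lambda|_p>1$. Both $\pi_\lambda$ and its inverse, a geometric series, lie in $\mathcal R$. Item 1 holds for
$$G=\prod_\lambda\pi_\lambda^{k_\lambda-3},\qquad\Pi=\prod_\lambda\pi_\lambda,\qquad\Xi=\sum_\lambda(k_\lambda-3)\,(\theta\pi_\lambda)\prod_{\lambda'\ne\lambda}\pi_{\lambda'}.$$

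We have $\tilde G=c\,z^dG$ for a nonzero rational $c$ and some $d\in[0,N]$. Set
$$a_j=\Delta_{j+d+r},\qquad\Sigma=[-r,\ k-1-N-r].$$
Then $a$ is supported in $[-k,k]$, and the right endpoint of $\Sigma$ is at least $2r-1\ge r$. With $s=\tilde s-r$, linear combinations of (2) give item 3.

Finally, every index in $[0,k-1]$ is a sum $\tilde s+i$ with $\tilde s\in[0,k-1-N]$ and $i\in[0,N]$. For such $i$ the rational number $\tilde G_i$ is positive. This gives item 2. $\blacksquare$

### A.5 Proof of Proposition 4

**A vector-valued recurrence.** Let $U=\operatorname{supp}b$. Let $V$ be the space of functionals on $\mathbb Q_p[x]$ spanned by the evaluations $\mathrm{ev}_u$, $u\in U$, with the ultrametric norm
$$\|\varphi\|_V=\max_{q\in\mathbb Z_p[x]}|\varphi(q)|_p.$$
Define an operator $X$ on $V$ by $(X\varphi)(q)=\varphi(xq)$. It has norm at most $1$, and $X\,\mathrm{ev}_u=u\,\mathrm{ev}_u$.

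Put $g_i=\sum_{u\in U}b_uG_{u+i}\,\mathrm{ev}_u$. Since $\mathbb Z_p[x]$ is invariant under integer translations,
$$\|b^{+i}\|=\max_{s\in\Sigma}\ p^{-|s|}\,\|g_{i-s}\|_V. \tag{3}$$
Comparing coefficients of $z^{u+i}$ in $\Pi\,\theta G=\Xi G$ gives, for every $i\in\mathbb Z$,
$$\sum_{j\in\mathbb Z}\big(\Pi_{i-j}(X+j)-\Xi_{i-j}\big)g_j=0. \tag{4}$$

Write $I=[\alpha,\beta]$ and $\chi(x)=\prod_{u\in U}(x-u)$. We have $\chi(X)=0$, and $\chi(x)-\chi(-i)$ is divisible by $x+i$ in $\mathbb Z[x]$. For $i\in I$, the hypothesis gives $|\chi(-i)|_p\ge p^{-Ke}$. Therefore
$$\|\varphi\|_V\le p^{Ke}\,\|(X+i)\varphi\|_V\qquad(i\in I,\ \varphi\in V). \tag{5}$$

**The boundary terms.** Let
$$M_0=\max\{\|b^{+\alpha}\|,\|b^{+\beta}\|\},\qquad d(i)=\min\{|i-\alpha|,|i-\beta|\}.$$
Call a $V$-valued Laurent series **$c$-bounded** if its $i$th coefficient has norm at most $c\,p^{-d(i)}$ for every $i\in\mathbb Z$. Since $d$ is $1$-Lipschitz, multiplication by an element of $\mathcal R$ preserves this property.

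Let $Y=\sum_{j\in I}g_jz^j$ and $W=\Pi\,(X+\theta)Y-\Xi Y$. We claim that $W$ is $M_0$-bounded.

The coefficient $W_i$ is the sum in (4) restricted to $j\in I$. If $i\in I$, we use (4) to rewrite it as minus the sum over $j\notin I$. In either case, $W_i$ is a sum of terms in which exactly one of $i,j$ lies in $I$ and $|i-j|\le r$.

For each such term, some endpoint $\gamma\in\{\alpha,\beta\}$ lies weakly between $i$ and $j$. Then $\gamma-j\in[-r,r]\subseteq\Sigma$, so (3) gives $\|g_j\|_V\le p^{|\gamma-j|}M_0$. The term has norm at most
$$p^{-|i-j|+|\gamma-j|}M_0=p^{-|i-\gamma|}M_0\le p^{-d(i)}M_0,$$
which proves the claim.

**Solving the equation.** Let $Z=G^{-1}Y$. The identity $\Pi\,\theta G=\Xi G$ gives
$$(X+\theta)Z=(\Pi G)^{-1}W,$$
and the right-hand side is $M_0$-bounded. By (5),
$$\|Z_i\|_V\le p^{Ke-d(i)}M_0\qquad(i\in I).$$

Let $M_1=\max_{j\in I}\|g_j\|_V$. For $i\notin I$ we have $|i-j|\ge d(i)\ge1$ for all $j\in I$. Since $G^{-1}\in\mathcal R$,
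$$\|Z_i\|_V\le p^{-d(i)}M_1\le M_1/p\qquad(i\notin I).$$
Now $Y=GZ$ implies $M_1\le\max\{p^{Ke}M_0,\ M_1/p\}$, and hence $M_1\le p^{Ke}M_0$. Thus $Z$ is $p^{Ke}M_0$-bounded, and so is $Y$.

**Conclusion.** Let $i\in I$ and $s\in\Sigma$. If $i-s\in I$, then
$$p^{-|s|}\|g_{i-s}\|_V\le p^{Ke-|s|-d(i-s)}M_0\le p^{Ke-d(i)}M_0.$$
Otherwise an endpoint $\gamma$ lies weakly between $i$ and $i-s$. The number $\gamma-(i-s)$ lies between $0$ and $s$, so it belongs to $\Sigma$. By (3),
$$p^{-|s|}\|g_{i-s}\|_V\le p^{-|i-\gamma|}M_0\le p^{-d(i)}M_0.$$
Taking the maximum over $s$ proves the proposition. $\blacksquare$

### A.6 Proof of Proposition 5

Consider one family in (G3), with pattern $b$ and index interval $J$. By (G1), the support of $b$ lies in one residue class modulo $p^e$. Since $J$ has size at most $p^e$, at most one index in $J$ translates this class to $0$. Removing that index leaves at most two intervals, and Proposition 4 applies within each.

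In either interval, let $\alpha$ and $\beta$ be the first and last indices belonging to the family, if there are any. Every index $i$ of the family between them satisfies
$$p^{-E}M\le\|b^{+i}\|\le p^{Ke-\min\{i-\alpha,\ \beta-i\}}M.$$
Hence $i$ lies in $[\alpha,\alpha+Ke+E]$ or in $[\beta-Ke-E,\beta]$.

Counting the removed index, five intervals of size at most $H$ cover all indices of the family. Their translates by the at most $K$ points of $\operatorname{supp}b$ cover its blocks. There are at most $K$ families. $\blacksquare$

### A.7 Proof of Proposition 6

Merge the heavy blocks that lie in the same residue class modulo $p^{e'}$, and leave the light blocks unchanged. We call the resulting unions *merged blocks*, even when they consist of one old block. Let $J_1,\dots,J_L$, with $L\le5K^2$, be the intervals of Proposition 5.

**Condition (G1).** Each $J_m$ has size at most $p^{e'}$, so a merged block contains at most one point of it. A merged block therefore has at most $5K^2$ points. Light blocks still lie in one residue class, because $e'\le e$.

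**Condition (G2).** Let $P$ be an old block of weight $M$, attained by $s\in\Sigma$ and $q\in\mathbb Z_p[x]$. Let $P'$ be the merged block containing it, and put $\chi(x)=\prod_{u\in P}(x-u)$. The polynomial
$$q(x)\prod_{u'\in P'\setminus P}\big(\chi(u')-\chi(x)\big)\in\mathbb Z_p[x]$$
vanishes on $P'\setminus P$. On $P$ it equals $c\,q$, where $c=\prod_{u'\in P'\setminus P}\chi(u')$.

The integer $c$ is a product of at most $5K^3$ differences $u'-u$. Each has valuation less than $e$, by (G2) for the old partition. The largest new weight $M'$ therefore satisfies
$$M'\ge p^{-5K^3e}M>0.$$
An old light block has weight less than $p^{-E}M\le p^{-E'}M'$, so it remains light. All new heavy blocks are thus merged blocks, and these lie in distinct classes modulo $p^{e'}$.

**Condition (G3).** For a merged block, let $J_m$ be the first interval that it meets, and let $i$ be its point in $J_m$. For every $m'$, record whether the block meets $J_{m'}$. If it does so at a point $j$, also record $j-i$ and $a_j$.

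The difference $j-i$ is a multiple of $p^{e'}$ in $J_{m'}-J_m$. This interval has size less than $2p^{e'}$, so there are at most two possible differences. Given $m$, there are thus at most five possible entries for each $m'$.

Blocks with the same $m$ and the same record are translates $b^{+i}$ of one pattern, with $i\in J_m$. This gives at most $L\cdot5^L\le K'$ families. $\blacksquare$

### A.8 Proof of Proposition 7

Let $P$ be a block of weight $M$, attained by $s\in\Sigma$ and $q_0\in\mathbb Z_p[x]$.

**Removing the other heavy blocks.** Each interval of Proposition 5 has size at most $p^e$, so it contains at most one integer in the residue class of $P$. Delete those integers. At most $10K^2$ intervals remain, of total size at most $5K^2H$. By (G2), they cover every heavy block other than $P$.

Write these intervals as $[c_m,c_m+h_m-1]$, and define
$$w(x)=p^{Ke}\prod_m\binom{x-c_m}{h_m}.$$
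This polynomial has degree at most $5K^2H$ and vanishes on the other heavy blocks. By item 1 of Lemma 1,
$$v(w(u))\le(K+10K^2)e\le11K^2e\qquad(u\in P). \tag{6}$$

**Integrality on each block.** Let $P'$ be any block, choose $u\in P'$, and put $y=(x-u)/p^e$. By item 2 of Lemma 1, $p^{-Ke}w\in\mathbb Z_p[y]$. By (G1), the points of $P'$ correspond to at most $K$ integer values of $y$.

Reducing modulo the monic polynomial with those roots leaves a polynomial in $\mathbb Z_p[y]$ of degree less than $K$. After multiplication by $p^{Ke}$, it lies in $\mathbb Z_p[x]$. Hence, *on each block, $w$ agrees with a polynomial in $\mathbb Z_p[x]$*.

**Restoring the block $P$.** Let $\bar w\in\mathbb Z_p[x]$ agree with $w$ on $P$, and let $c=\prod_{u\in P}w(u)$. By (6), $v(c)\le11K^3e\le E$.

The product $\prod_{u\in P}\big(w(u)-\bar w(x)\big)$ vanishes on $P$. It has the form $c-\bar w(x)h(x)$ with $h\in\mathbb Z_p[x]$, so $wh=c$ on $P$. Let $q_1\in\mathbb Z_p[x]$ be the remainder of $hq_0$ modulo $\prod_{u\in P}(x-u)$, and set $q=wq_1$. Then $\deg q\le5K^2H+K$.

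Now split $\sum_ja_jG_{j-s}q(j)$ according to the blocks.

- On $P$ we have $q=c\,q_0$. Its contribution has absolute value $|c|_p\,p^{|s|}M\ge p^{|s|-E}M$.
- Every other heavy block contributes zero.
- On a light block $P'$, the polynomial $q$ agrees with an element of $\mathbb Z_p[x]$. Its contribution has absolute value at most $p^{|s|}\|P'\|<p^{|s|-E}M$.

The contribution of $P$ is strictly the largest, so the sum is nonzero. $\blacksquare$

### A.9 Proof of Theorem 1

We first choose constants that depend only on $\ell$. For $0\le h<\ell$, let
$$K_0=2,\qquad K_{h+1}=5K_h^2\cdot5^{5K_h^2},\qquad A_\ell=11K_\ell^3,\qquad A_h=A_{h+1}+5K_h^3.$$
Put $\Gamma=K_\ell+A_0+1$. Choose an integer $e_*\ge1$ such that $2^e\ge\Gamma e$ for all $e\ge e_*$, and define
$$e_0=\max\{e_*,\lceil\log_2(2k+1)\rceil\},\qquad e_{h+1}=\max\{e_*,\lceil\log_2(\Gamma e_h)\rceil\}.$$
Since $\Gamma e_h\le2^{e_h}$, we have $e_{h+1}\le e_h$. By induction, $e_h=O(\log^{(h+1)}k)$, with a constant depending only on $\ell$. Hence
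$$t:=5K_\ell^2\,\Gamma e_\ell+K_\ell+3=O(\log^{(\ell)}k).$$

Suppose that $\operatorname{ord}(f)>t$, and apply Proposition 3. We claim that a $(K_h,e_h,A_he_h)$-good partition exists for each $h\le\ell$. Example 6 gives the case $h=0$. At stage $h<\ell$, the parameter $H=K_he_h+A_he_h+1$ satisfies
$$H\le\Gamma e_h\le p^{e_{h+1}}.$$
Moreover,
$$A_{h+1}e_{h+1}\le A_{h+1}e_h=A_he_h-5K_h^3e_h.$$
Proposition 6 therefore gives the partition at stage $h+1$.

At stage $\ell$ we have $H\le\Gamma e_\ell\le p^{e_\ell}$ and $E=11K_\ell^3e_\ell$. Proposition 7 provides a shift $s\in\Sigma$ and a polynomial of degree at most $t-3$ for which the sum in (1) is nonzero. This contradicts Proposition 3, so $\operatorname{ord}(f)\le t$. $\blacksquare$

### A.10 Proof of Theorem 2

Distinct fractions with denominators at most $D$ differ by at least $D^{-2}$. We can therefore recover all biases exactly, with failure probability at most $\delta/3$, by rounding empirical frequencies from $O(D^4\log(n/\delta))$ examples.

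**Correctness with exact tests.** If $S$ contains an irrelevant variable, then $c(\rho,S)=0$ by independence. Thus $T$ contains only relevant variables, and step 2 is performed at most $k+1$ times.

Suppose that some relevant variable lies outside $T$. Then some restriction $x_T=\rho$ leaves a nonconstant symmetric function of the remaining literals. Their distribution is skewed, and negating a variable changes Fourier coefficients only by a sign. By Theorem 1, the restricted function has a nonzero coefficient at a set $S$ with $1\le|S|\le t$. Multiplying it by $\Pr[x_T=\rho]$ gives $c(\rho,S)\ne0$. The algorithm therefore reaches step 4 only when $T$ contains every relevant variable.

**Implementing the tests.** A nonzero $c(\rho,S)$ involves only relevant variables. It is an integer multiple of $\prod_id_i^{-2}$, where the $d_i$ are the denominators of their biases. Its magnitude is therefore at least $D^{-2k}$.

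The function $\mathbf 1[x_T=\rho]\prod_{i\in S}(x_i-\mu_i)$ has mean zero. Label noise at rate $\eta'\le\eta$ thus multiplies $c(\rho,S)$ by $1-2\eta'$. Put $\varepsilon=(1-2\eta)D^{-2k}$. We estimate each noisy expectation to within $\varepsilon/4$ and declare it nonzero if the estimate exceeds $\varepsilon/2$ in magnitude. We abort if $T$ ever has more than $k$ elements.

There are at most $(k+1)2^k(n+1)^t$ tests. By Hoeffding's inequality and a union bound,
$$O\big(\varepsilon^{-2}(k+t\log n+\log(1/\delta))\big)$$
examples per round make all of them correct with probability at least $1-\delta/3$.

Each assignment to $T$ has probability at least $D^{-k}$, so a sample of the same order makes all the majority votes in step 4 correct with probability at least $1-\delta/3$. Multiplying the number of tests by the sample size gives the stated running time. $\blacksquare$
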